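\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Interaction Calculus:\\
Gated Incidence Identities and Near-Logarithmic Intervention Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-order interaction model may fail on some configurations, including the ones of interest. We determine, up to a lower-order factor, how many runs identify a prediction of the model in this situation. Let a response on $m$ mechanisms with $s$ levels have interactions of order at most $q$, and let an adversary alter it on a fixed fraction $\delta<s^{-q}/2$ of the configurations. We prove that any prescribed value of the response, and any M\"obius effect, can be recovered exactly from $\log m\cdot\exp(O(\sqrt{\log\log m}))$ nonadaptive randomized runs. This holds for every fixed $q$ and for values in any Abelian group. For $s=2$ the problem is local correction of degree-$q$ polynomials on the Boolean cube, where the known bounds over the reals were $\Omega(\log m/\log\log m)$ and $\widetilde O(\log^q m)$. The complexity is therefore $(\log m)^{1+o(1)}$, with an exponent independent of the interaction order. The same runs amplify bounded measurement errors by $m^{q/2+o(1)}$, and this exponent is also optimal. The proof replaces interpolation of the whole model by a tower of one-dimensional extrapolations, in which each level gates the Boolean variables of the levels below it.
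\end{abstract}

\section{Introduction}

An ablation study treats an algorithm as a function of its configuration. \citet{li2026} develops this view for optimizers. M\"obius inversion turns configuration responses into pure effects, a model declares which effects may be nonzero, and an incidence matrix decides which of them a design identifies. A Boolean model of order $q$ on $m$ mechanisms is identified by exactly $\sum_{j\le q}\binom mj$ configurations. A single effect needs at most $2^q$.

These counts assume that every queried configuration obeys the model. Suppose instead that the model holds only on most configurations, and that the others diverge, trigger an undeclared mechanism, or are recorded incorrectly. The masks used by M\"obius inversion form an exponentially small part of the configuration space, and all of them may be exceptional. To learn what the model predicts at a given configuration, one must combine runs that each look like a random configuration.

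With continuous intensities, the classical solution evaluates $q+1$ points on a random line through the target. A Boolean cube contains no such lines. A random mask differs from the target in $m/2\pm O(\sqrt m)$ positions, so the usable runs lie in a thin slab that is far from the target. \citet{bss2020} showed that, over the reals, this forces $\Omega(\log m/\log\log m)$ runs even for additive models. \citet{abpss2024} nearly matched that bound for $q=1$, and \citet{abpss2025} obtained $\widetilde O(\log^q m)$ for general $q$. Their design groups the mechanisms into about $\log m$ bundles and interpolates every interaction among the bundles. The exponent $q$ is unavoidable for any design of that kind.

We show that the exponent is one for every order. Our design has more bundle interactions than runs. It does not estimate these interactions, and instead cancels them in a single integer identity.

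\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item We prove that the robust intervention complexity of real order-$q$ responses is $(\log m)^{1+o(1)}$. The upper bound covers Boolean and graded mechanisms, all Abelian groups, and every contamination rate below the threshold of identifiability.
\item We construct order-$q$ identities that evaluate a response at one point from $(\log(1/\epsilon))^{1+o(1)}$ Boolean points in a slab whose width is $O(\epsilon)$ times its distance from that point. This gated construction is the main new ingredient.
\item We show that the resulting design also has the optimal stability exponent $q/2$.
\end{enumerate}

\paragraph{Scope.}
The parameters $s,q,\delta$ are fixed while $m$ grows. The exceptional configurations may depend on the response and the target, but not on the random choices of the experimenter. Constants $c,C$ depend only on the fixed parameters and may change between occurrences.

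\section{Related Work}

\paragraph{Incidence designs.}
We use the effect coordinates of \citet{li2026}, specialized to products of chains. That paper treats exact identification under a correct support and describes the bias caused by omitted structure. We ask how many runs remove this bias when the omitted structure is arbitrary in size but confined to a minority of configurations. Work on sparse M\"obius transforms \citep{erginbas2026} and on uniform polynomial recovery \citep{doornmalen2026} learns the entire response under different assumptions.

\paragraph{Local correction over the cube.}
Over a field of fixed positive characteristic, a constant number of queries corrects a small constant fraction of errors; the logarithmic lower bound holds in characteristic zero \citep{bss2020}. The upper bounds of \citet{abpss2024,abpss2025} hold over all Abelian groups, and \citet{abss2025} extend the bound $\widetilde O(\log^qm)$ to larger grids. To our knowledge these are the best previous bounds. We borrow from them the random assignment of coordinates to weighted bundles and the reduction of the error rate by decoding on random subgrids. Our lower bound on the number of runs is the argument of \citet{bss2020}. Proofs of these ingredients are included for completeness.

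\paragraph{Signed designs and ill-conditioned matrices.}
Boolean matrices with exponentially large inverses \citep{alonvu1997} explain how a few points can nearly lie in a hyperplane and still span a distant point. Our identities achieve this for all monomials of degree at most $q$ at once. The lifting step uses integer signed designs in the tradition of \citet{graver1973} and \citet{wilson1973}, and a standard support reduction related to \citet{eisenbrand2006}. Treating a long integer as a polynomial and evaluating it at small nodes goes back to fast multiplication \citep{toom1963}.

\section{Three Equations for Robust Identification}

\subsection{Responses of bounded order}

Let $\Sigma=\{0,\ldots,s-1\}$ with $s\ge2$, order $\Sigma^m$ coordinatewise, and let $\G$ be an Abelian group. Every $F:\Sigma^m\to\G$ has a unique expansion
\begin{equation}
F(a)=\sum_{b\preceq a}\zeta_b,
\qquad
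\zeta_b=\sum_{S\subseteq\operatorname{supp}b}(-1)^{|S|}F(b-\one_S).
\label{eq:mobius}
\end{equation}
We say that $F$ has \emph{order $q$} if $\zeta_b=0$ whenever $b$ has more than $q$ nonzero entries. Equivalently, $F$ is a sum of functions that each depend on at most $q$ coordinates. For $s=2$ these are the multilinear polynomials of degree at most $q$. Order is preserved by any substitution in which each old coordinate is a function of a single new coordinate.

\subsection{Contaminated observation}

A run at configuration $a$ returns $Y(a)$, where $Y:\Sigma^m\to\G$ satisfies
\begin{equation}
\bigl|\{a:Y(a)\ne F(a)\}\bigr|\le\delta s^m
\label{eq:contamination}
\end{equation}
for some order-$q$ response $F$. A \emph{robust identifier} is a randomized, measurable procedure that receives a target $a$, performs runs, and returns $F(a)$ with probability at least $3/4$. The guarantee must hold for every $F$, $Y$ and $a$. For $\G=\R$ we also consider a known \emph{tolerance} $\tau\ge0$, for which the event in \eqref{eq:contamination} is replaced by $|Y(a)-F(a)|>\tau$.

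\subsection{Incidence identities}

An \emph{integer measure} on a finite cube $\{0,1\}^J$ is a function $\mu:\{0,1\}^J\to\Z$. Its \emph{size} is the cardinality of its support. Write $\norm\mu=\sum_x|\mu(x)|$, $\mu[f]=\sum_x\mu(x)f(x)$, and $x^S=\prod_{l\in S}x_l$. We call $\mu$ an \emph{order-$q$ identity} if
\begin{equation}
\mu[1]=1,
\qquad
\mu[x^S]=0\quad\text{for }1\le|S|\le q.
\label{eq:identity}
\end{equation}
Equivalently, $\mu[F]=F(0)$ for every order-$q$ response with values in any Abelian group. The identity is \emph{$(A,\epsilon)$-thin} if some $\omega\in\R^J$ with $\norm\omega_1\le A$ satisfies $|\ip\omega x-1|\le\epsilon$ on its support.

\section{Robust Intervention Complexity}

\begin{theorem}[Near-logarithmic robust identification]
\label{thm:main}
Fix $s\ge2$, $q\ge1$ and $0<\delta<\frac12s^{-q}$. The following statements hold for all sufficiently large $m$.
\begin{enumerate}[leftmargin=*,itemsep=3pt,label=(\roman*)]
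\item \emph{Identification.} For every Abelian group there is a nonadaptive robust identifier that uses at most
\[
\boxed{\ \log m\cdot\exp\bigl(C\sqrt{\log\log m}\bigr)\ }
\]
runs. The constant does not depend on the group.
\item \emph{Optimal exponent.} For $\G=\R$, every robust identifier, adaptive or not, uses at least $c\log m/\log\log m$ runs in the worst case. The optimal number of runs is thus $(\log m)^{1+o(1)}$.
\item \emph{Optimal stability.} For $\G=\R$ and tolerance $\tau$, the runs in \emph{(i)} give an estimate within $m^{q/2+o(1)}\tau$ of $F(a)$ with probability at least $3/4$. No procedure, with any number of runs, can guarantee an error below $c\,m^{q/2}\tau$ with that probability.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the results of the next two sections.

\paragraph{Pure effects.}
By \eqref{eq:mobius}, every effect in the model is a signed sum of at most $2^q$ values of $F$. Repetition and majority vote therefore recover any prescribed effect with failure probability $\beta$, using $O(\log(2/\beta))$ times as many runs.

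\paragraph{The contamination threshold.}
Let $0\ne g\in\G$. The order-$q$ responses $0$ and $g\,\one\{a_1=\cdots=a_q=0\}$ differ on a fraction $s^{-q}$ of the configurations. If $\delta>\frac12s^{-q}$ and $m$ is large, one table $Y$ is compatible with both, so no robust identifier exists.

\section{Gated Extrapolation Generates Thin Identities}

We first encode an integer by Boolean variables whose low moments depend polynomially on the integer.

\begin{proposition}[Boolean lifting]
\label{prop:lift}
Fix $q$. For every integer $R\ge2$ there are $L\le C\log R$, a vector $w\in\Z^L$ with $\norm w_1\le CR$, and integer measures $\lambda_v$ on $\{0,1\}^L$, indexed by the integers $|v|\le R$, with the following properties. The measure $\lambda_v$ is supported on $\{z:\ip wz=v\}$, and
\[
\lambda_v[z^S]=\psi_S(v)\qquad(|S|\le q).
\]
Here $\psi_\varnothing=1$. For $S\ne\varnothing$, $\psi_S$ is a polynomial of degree at most $|S|$ with coefficients bounded by $C$ and $\psi_S(0)=0$.
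\end{proposition}

\begin{theorem}[Gated incidence identity]
\label{thm:thin}
Fix $q\ge1$. For integers $D\ge2$ and $h\ge1$, put $T=qD$ and $\Lambda=hD\log T$. There is an order-$q$ identity $\mu$ that is $(e^{C\Lambda},\,T^D2^{-D^h})$-thin and satisfies
\[
\operatorname{size}(\mu)\le C(T+1)^h\Lambda^{2q},
\qquad
\log_2\norm\mu\le qD^h(1+2/D)+C\Lambda^{q+1}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:thin}. The identity has about $D^h$ bits of precision, while the quantity raised to the power $2q$ in its size is only $hD\log T$.

\paragraph{A one-level example.}
Consider the $D$ residuals $v_j(t)=t^j(t-2)$, $0\le j<D$, at the nodes $t=0,\ldots,qD$. Lagrange interpolation at $t=2$ annihilates every nonconstant monomial of degree at most $q$ in the residuals. Moreover,
\[
\sum_{j<D}2^{D-1-j}v_j(t)=t^D-2^D.
\]
If $2$ is replaced by a number $M$ much larger than $qD$, the right side is nearly constant in relative terms. This would give a thin identity with only $qD+1$ points, except that the residuals are not Boolean. Lifting them by Proposition~\ref{prop:lift} costs a factor $(D\log M)^{O(q)}$, which cancels the gain.

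\paragraph{Gating.}
We instead let a lower level produce $M$ as the extrapolated value of a small integer. The residuals of that level then appear multiplied by functions of $t$. These products need no new lifting. If $z$ is a Boolean variable of the lower level, then $z\,\one\{t=\sigma\}$ is also Boolean. The gate $\one\{t=\sigma\}$ has high degree in $t$, but this does no harm, because the lower level annihilates every monomial containing $z$ separately for each fixed $t$. Each new level therefore multiplies the number of bits of precision by $D$ and adds only $D$ lifted residuals.

\section{Balanced Designs and Error Reduction}

Thin identities yield designs in which every individual run is almost a random configuration.

\begin{theorem}[Balanced exact design]
\label{thm:design}
Fix $q\ge1$ and $p\in(0,1)$. For every sufficiently small $\epsilon>0$ there are integers $c_1,\ldots,c_N$ and numbers $\theta_j\in[p-\epsilon,p+\epsilon]$ with
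\[
N\le\log(1/\epsilon)\exp\bigl(C\sqrt{\log\log(1/\epsilon)}\bigr),
\qquad
\sum_j|c_j|\le\epsilon^{-q-o(1)},
\]
such that, for every $m$, there are jointly distributed masks $X_1,\ldots,X_N\in\{0,1\}^m$ with the following properties.
\begin{enumerate}[leftmargin=*,itemsep=3pt,label=(\roman*)]
\item The coordinates of $X_j$ are independent Bernoulli$(\theta_j)$ variables.
\item For every realization, $F(0)=\sum_jc_jF(X_j)$ for all order-$q$ responses $F$ on $\{0,1\}^m$ with values in any Abelian group.
\end{enumerate}
\end{theorem}

One contaminated run can spoil the identity. We therefore first reduce the average error rate, following the method of \citet{abpss2024,abpss2025}.

\begin{proposition}[Error reduction]
\label{prop:reduce}
Fix $\delta<\frac12s^{-q}$, let $0<\delta'<1/4$, and put $H=C(\log(1/\delta'))^C$. There is a nonadaptive randomized procedure that, on input $x\in\Sigma^m$, makes at most $H$ runs and returns a value $\widehat Y(x)$. Under \eqref{eq:contamination} and for uniform $x$, it satisfies $\Pr\{\widehat Y(x)\ne F(x)\}\le\delta'$. For real responses with tolerance $\tau$, the same runs give $\Pr\{|\widehat Y(x)-F(x)|>H\tau\}\le\delta'$.
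\end{proposition}

The proofs are in Appendix~\ref{app:design}.

\section{Discussion, Boundaries, and Conclusion}

\paragraph{What is determined.}
Theorem~\ref{thm:main} fixes the exponent of $\log m$ in the number of runs and the exponent of $m$ in the error amplification. A factor $\exp(O(\sqrt{\log\log m}))$ remains between the two bounds on runs. It comes from balancing a loss of about $q$ per level against the cost of lifting $D$ residuals. For $q=1$ the bound of \citet{abpss2024} has only a power of $\log\log m$ in its place. We do not know whether that is attainable for $q\ge2$.

\paragraph{Statistical boundary.}
Few runs suffice only if the uncontaminated measurements are accurate. By part (iii), a constant output error requires accuracy of order $m^{-q/2}$ under any design. The constants in our construction are large, and we do not claim an advantage for small factorial studies.

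\paragraph{Conclusion.}
Interaction order sets the exponent of the cost of learning a whole response table, and that of its sensitivity to measurement error. It does not affect the exponent of the cost of recovering one value from a contaminated table, which is $(\log m)^{1+o(1)}$ runs at every fixed order.

\section{Reproducibility Statement}

The results are theoretical and use no data or numerical computation. Apart from elementary algebra and probability, the proofs rely only on the hypercontractive inequality stated in Appendix~\ref{app:reduce}.

\section{Ethics Statement}

The procedures recover the prediction of the low-order model. On an exceptional configuration this may differ from the behavior of the actual system, so the output should not be read as a certificate that the configuration is safe to run.

\appendix

\section{Proof of the Robust Identification Theorem}
\label{app:main}

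Throughout this appendix, $p=1-1/s$.

\subsection{The identifier and its stability}

Given the target $a$, choose $a_i'$ uniformly from $\Sigma\setminus\{a_i\}$, independently for each $i$. Define $\iota:\{0,1\}^m\to\Sigma^m$ by $\iota(x)_i=a_i$ if $x_i=0$ and $\iota(x)_i=a_i'$ otherwise. Independently draw the masks of Theorem~\ref{thm:design} with $\epsilon=1/(s\sqrt m)$, and put $Z_j=\iota(X_j)$. Since $F\circ\iota$ has order $q$,
\[
F(a)=\sum_{j=1}^Nc_jF(Z_j).
\]
The identifier returns $\sum_jc_j\widehat Y(Z_j)$, where $\widehat Y$ is the procedure of Proposition~\ref{prop:reduce} with $\delta'=1/(48N^2)$.

The coordinates of $Z_j$ are independent, and each takes every value with probability within $\epsilon$ of $1/s$. The density $f_j$ of $Z_j$ with respect to the uniform law therefore satisfies $\EE f_j^2\le(1+s^2\epsilon^2)^m\le e$. Let $\varphi(x)\in[0,1]$ be the probability that $\widehat Y$ fails on input $x$, so that $\EE\varphi^2\le\EE\varphi\le\delta'$. By Cauchy--Schwarz, the probability that some call fails is at most
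\[
\sum_j\EE[f_j\varphi]\le N\sqrt{e\delta'}<\tfrac14.
\]
The number of runs is $NH$, and $H\le C(\log\log m)^C$. This proves (i). With tolerance $\tau$, if no call fails, the error is at most $H\tau\sum_j|c_j|\le m^{q/2+o(1)}\tau$. This proves the upper bound in (iii).

\subsection{Lower bounds}

Take the target $0$. Let $b(x)=(\one\{x_i\ne0\})_{i\le m}$, and define the slab
\[
\mathcal S=\bigl\{x\in\Sigma^m:\bigl|\,|b(x)|-pm\,\bigr|\le\sqrt{m/\delta}\bigr\}.
\]
By Chebyshev's inequality, its complement has density at most $\delta$.

The order-$q$ responses $F_\pm(x)=\pm\tau(\delta/m)^{q/2}(pm-|b(x)|)^q$ are both within $\tau$ of $Y=0$ on $\mathcal S$. Their values at the target are $\pm\tau p^q(\delta m)^{q/2}$. No estimate can be closer than $\tau p^q(\delta m)^{q/2}$ to each of them with probability $3/4$. This completes (iii).

For (ii), let $F(x)=\alpha+\ip\beta{b(x)}$, and let $Y$ equal $F$ on $\mathcal S$ and zero elsewhere. Consider $X\subseteq\mathcal S$ with $|X|\le n$, and suppose that $(1,0)\in\R\times\R^m$ lies in the span of the vectors $(1,b(x))$, $x\in X$. Pass to a linearly independent subfamily and apply Cramer's rule to a nonsingular minor. This gives $(1,0)=\sum_xd_x(1,b(x))$ with $|d_x|\le n!$, and hence
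\[
pm=\Bigl|\sum_xd_x\bigl(|b(x)|-pm\bigr)\Bigr|\le n\cdot n!\sqrt{m/\delta}.
\]
This is impossible if $n\le c\log m/\log\log m$. For such $n$, each $X$ therefore admits a direction $(1,\beta')$ along which $(\alpha,\beta)$ can move without changing $F$ on $X$.

Fix the random seed of a procedure making at most $n$ runs, and fix one of the finitely many possible query sequences. Let $X$ consist of its queries in $\mathcal S$. The set of $(\alpha,\beta)$ for which the procedure makes these queries and returns $\alpha$ meets each line of direction $(1,\beta')$ at most once, so it has Lebesgue measure zero. By Fubini's theorem, the success probability is zero for almost every $(\alpha,\beta)$. This proves (ii). \qed

\section{Proof of the Gated Identity Theorem}
\label{app:thin}

We use Newton's formula: a polynomial $g$ of total degree at most $k$, in any number of variables, satisfies
\begin{equation}
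g(y)=\sum_{|\alpha|\le k}\binom y\alpha\Delta^\alpha g(0).
\label{eq:newton}
\end{equation}
For an integer vector $y$, this expresses $g(y)$ as an integer combination, independent of $g$, of the values $g(\alpha)$ with $\alpha\ge0$ and $|\alpha|\le k$. In one variable we write it as $g(y)=\sum_{t=0}^k\ell^k_t(y)g(t)$, where $\ell^k_t(y)=\prod_{u\in\{0,\ldots,k\}\setminus\{t\}}\frac{y-u}{t-u}$ is an integer.

\subsection{Support reduction}

\begin{lemma}
\label{lem:sparse}
Let $\mu$ be an integer measure on $\{0,1\}^K$ with $\mu[1]=1$. Put $r=(K+1)^q$ and $V=\max_{|S|\le q}|\mu[z^S]|$. There is an integer measure with the same moments up to degree $q$, supported on at most $r^2$ points of the support of $\mu$, and with norm at most $(2r)^{5r}V$.
\end{lemma}

\begin{proof}
The vectors $(z^S)_{|S|\le q}$, for $z$ in the support, have at most $r$ entries, all in $\{0,1\}$. They generate a lattice of some rank $n\le r$, whose covolume is at least one because its Gram determinant is a positive integer. Choose $n$ linearly independent vectors among them. By Hadamard's inequality these generate a sublattice of index $I\le r^{r/2}$. Adding a vector outside the current sublattice at least halves the index. Hence at most $r+\frac r2\log_2r\le r^2$ of the vectors generate the lattice, which contains the moment vector of $\mu$.

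In a representation of that moment vector, the coefficients of the added vectors can be reduced modulo $I$. By Cramer's rule, the remaining $n$ coefficients then have absolute value at most $r!\,(V+r^2I)$. Since $V\ge1$, the sum of all absolute values is at most $(2r)^{5r}V$.
\end{proof}

\subsection{Lifting a bounded integer}

\begin{lemma}
\label{lem:unary}
Let $B=2q+1$. There are a finite set $E$, a vector $\eta\in\{\pm1\}^E$, and integer measures $\nu_u$ on $\{0,1\}^E$ for the integers $|u|\le B$, all depending only on $q$, with the following properties. The measure $\nu_0$ is the unit mass at $0$, and $\nu_u$ is supported on $\{z:\ip\eta z=u\}$. For $|S|\le q$, there is a polynomial $\phi_S$ of degree at most $|S|$ with $\nu_u[z^S]=\phi_S(u)$ for all $|u|\le B$.
\end{lemma}

\begin{proof}
Identify Boolean vectors with sets, and put $n_u=B+q+u$, so that $q\le n_u\le2B+q$. We first construct measures on sets of size $n_u$. Begin with the ground set $\{1,\ldots,2B+q\}$ and let $\nu_u$ be the unit mass at $\{1,\ldots,n_u\}$. The moment condition holds for $S=\varnothing$.

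Suppose that it holds for $|S|\le j-1$, where $1\le j\le q$. For $|S|=j$, let $\phi_S$ be the polynomial of degree at most $j$ that agrees with $\nu_u[z^S]$ at $u=0,\ldots,j$. The discrepancy $d_u(S)=\phi_S(u)-\nu_u[z^S]$ is an integer by \eqref{eq:newton}. For $|S'|=j-1$,
\[
\sum_{S\supset S',\,|S|=j}\nu_u[z^S]=(n_u-j+1)\,\nu_u[z^{S'}].
\]
The right side is a polynomial in $u$ of degree at most $j$, so it equals its own interpolant. Therefore
\begin{equation}
\sum_{S\supseteq S',\,|S|=j}d_u(S)=0
\label{eq:null}
\end{equation}
for $|S'|=j-1$. Summing over intermediate sets gives \eqref{eq:null} for all $|S'|\le j-1$.

Adjoin $2B+q$ new elements to the ground set, and let $W_u$ consist of $n_u-j$ of them. For each old $j$-set $S$, add mass $d_u(S)$ to $\nu_u$ at the set $S\cup W_u$, which has size $n_u$. Consider a monomial indexed by $S'\cup W'$, with $S'$ old, $W'$ new, and $|S'|+|W'|\le j$. Its moment changes by
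\[
\one\{W'\subseteq W_u\}\sum_{S\supseteq S',\,|S|=j}d_u(S).
\]
By \eqref{eq:null}, this vanishes unless $|S'|=j$, in which case the moment becomes $\phi_{S'}(u)$. In particular, the moments of degree at most $j$ that involve new elements are zero. The condition now holds for $|S|\le j$. Since $d_0=0$, the measure $\nu_0$ is unchanged.

After step $j=q$, complement the coordinates $1,\ldots,n_0$. This moves $\nu_0$ to the origin and turns the condition $|z|=n_u$ into $\ip\eta z=u$ for a sign vector $\eta$. A monomial of degree $j$ becomes a polynomial of degree at most $j$, so the moment condition is preserved.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lift}}

Let $n=\lfloor\log_2R\rfloor+1$, and let $\mathbf e_0,\ldots,\mathbf e_{n-1}$ be the standard basis of $\Z^n$. For $|v|\le R$, write $v=\sum_b2^b\bar y_b$ with $\bar y\in\{0,\pm1\}^n$. Put $\mathbf r_b=2\mathbf e_b-\mathbf e_{b+1}$ for $0\le b\le n-2$. Modulo these vectors, $\mathbf e_b$ is congruent to $2^b\mathbf e_0$. Thus $v\mathbf e_0-\bar y$ is an integer combination of them.

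Apply \eqref{eq:newton} to $\alpha\mapsto f(\bar y+\sum_b\alpha_b\mathbf r_b)$. We obtain integers $d_y$ such that
\[
\sum_yd_yf(y)=f(v\mathbf e_0)
\]
for every polynomial $f$ of degree at most $q$. The sum runs over the points $y=\bar y+\sum_b\alpha_b\mathbf r_b$ with $\alpha\ge0$ and $|\alpha|\le q$. Each satisfies $\sum_b2^by_b=v$ and $|y_b|\le2q+1$.

On $n$ copies of the cube in Lemma~\ref{lem:unary}, define
\[
\lambda_v=\sum_yd_y\;\nu_{y_0}\otimes\cdots\otimes\nu_{y_{n-1}},
\qquad
w=(\eta,2\eta,\ldots,2^{n-1}\eta).
\]
Then $L=n|E|$, $\norm w_1\le2R|E|$, and $\ip wz=v$ on the support. If $|S|\le q$ and $S$ has parts $S_0,\ldots,S_{n-1}$ in the copies, then
\[
\lambda_v[z^S]=\sum_yd_y\prod_b\phi_{S_b}(y_b)=\phi_{S_0}(v)\prod_{b\ge1}\phi_{S_b}(0).
\]
Since $\nu_0$ is the unit mass at the origin, $\phi_\varnothing=1$ and $\phi_{S'}(0)=0$ for $S'\ne\varnothing$. All assertions follow. \qed

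\subsection{The gated construction}

We now prove Theorem~\ref{thm:thin}. Put $M_1=2$ and $M_{i+1}=M_i^D$, so that $M_{h+1}=2^{D^h}$. For $t=(t_1,\ldots,t_h)$, define $g_1=2$, $g_{i+1}=t_i^D$, and the residuals
\[
v_{ij}(t)=t_i^{\,j}(t_i-g_i),
\qquad1\le i\le h,\quad0\le j<D.
\]
They have two properties:
\begin{enumerate}[leftmargin=*,itemsep=2pt,label=(\alph*)]
\item Each $v_{ij}$ has degree at most $D$ in each variable.
\item Each $v_{ij}$ vanishes when $(t_1,\ldots,t_i)=(M_1,\ldots,M_i)$, whatever the later variables are.
\end{enumerate}

Let $t$ range over $\{0,\ldots,T\}^h$. Then $|v_{ij}(t)|\le R:=T^{2D}$. Apply Proposition~\ref{prop:lift} with this $R$. For each $t$, form the product measure $\bigotimes_{i,j}\lambda_{v_{ij}(t)}$ on Boolean variables $z_{ijl}$, $1\le l\le L$. There are $K=hDL\le C\Lambda$ of these variables. Let $\pi_t$ be the measure obtained from this product by Lemma~\ref{lem:sparse}. On its support,
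\begin{equation}
\sum_lw_lz_{ijl}=v_{ij}(t)\qquad\text{for all }i,j.
\label{eq:support}
\end{equation}
If $|S|\le q$ and $S_{ij}$ is the part of $S$ in block $(i,j)$, then
\begin{equation}
\pi_t[z^S]=\Psi_S(t),
\qquad
\Psi_S(t):=\prod_{i,j}\psi_{S_{ij}}\bigl(v_{ij}(t)\bigr).
\label{eq:moments}
\end{equation}
By (a), the polynomial $\Psi_S$ has degree at most $qD=T$ in each variable.

Define the gated variables
\[
x_{ijl\sigma}(t,z)=z_{ijl}\,\one\{(t_{i+1},\ldots,t_h)=\sigma\},
\qquad\sigma\in\{0,\ldots,T\}^{h-i}.
\]
For $i=h$ the gate equals one. Give the pair $(t,z)$ the integer mass $\pi_t(z)\prod_{i=1}^h\ell^T_{t_i}(M_i)$, and let $\mu$ be the image of this measure under $(t,z)\mapsto x(t,z)$. Its size is at most $(T+1)^h(K+1)^{2q}$, as required.

\subsection{Vanishing moments}

Each $\pi_t$ has total mass one and $\sum_u\ell^T_u(M_i)=1$. Hence $\mu[1]=1$.

Consider a product of between one and $q$ gated variables, and let $i$ be the lowest level that occurs in it. All of its gates depend only on $t_{>i}=(t_{i+1},\ldots,t_h)$. The product therefore has the form $\chi(t_{>i})z^S$, where $|S|\le q$ and $S_{ij}\ne\varnothing$ for some $j$. Fix $t_{>i}$ and sum over $z$ and $t_1,\ldots,t_i$. By \eqref{eq:moments} and the degree bound, the result is a multiple of
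\[
\sum_{t_1,\ldots,t_i}\Psi_S(t)\prod_{k=1}^i\ell^T_{t_k}(M_k)
=\Psi_S(M_1,\ldots,M_i,t_{>i}).
\]
By (b), the right side contains the factor $\psi_{S_{ij}}(0)=0$. Summing over $t_{>i}$ proves \eqref{eq:identity}.

\subsection{Thinness and norm}

Let $G_i(u)=\sum_{j<D}M_i^{D-1-j}u^j$. Then
\[
g_{i+1}-M_{i+1}=G_i(t_i)(t_i-M_i)
=\sum_{j<D}M_i^{D-1-j}v_{ij}(t)+G_i(t_i)(g_i-M_i).
\]
Since $g_1=M_1$, iteration gives
\begin{equation}
t_h^D-M_{h+1}=\sum_{i,j}M_i^{D-1-j}v_{ij}(t)\prod_{k>i}G_k(t_k).
\label{eq:telescope}
\end{equation}
Index $\sigma$ as $(\sigma_{i+1},\ldots,\sigma_h)$, and set
\[
\omega_{ijl\sigma}=-\frac{w_l\,M_i^{D-1-j}}{M_{h+1}}\prod_{k>i}G_k(\sigma_k).
\]
By \eqref{eq:support} and \eqref{eq:telescope}, $\ip\omega{x(t,z)}=1-t_h^D/M_{h+1}$ whenever $(t,z)$ has nonzero mass. This is within $T^D2^{-D^h}$ of one.

We have $0\le G_k(\sigma_k)\le T^DM_k^{D-1}$ and $\prod_{k=i}^hM_k^{D-1}=M_{h+1}/M_i$. Thus $|\omega_{ijl\sigma}|\le|w_l|T^{Dh}$, and
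\[
\norm\omega_1\le hD(T+1)^hT^{Dh}\norm w_1\le e^{C\Lambda}.
\]

Finally, the moments in \eqref{eq:moments} have absolute value at most $CR^q$. Lemma~\ref{lem:sparse} gives $\log_2\norm{\pi_t}\le C\Lambda^{q+1}$. Also,
\[
\sum_u|\ell^T_u(M_i)|\le(T+1)(TM_i)^T,
\qquad
\prod_{i=1}^hM_i^T=2^{q(D+\cdots+D^h)}\le2^{qD^h(1+2/D)}.
\]
Since $h\log\bigl((T+1)T^T\bigr)\le C\Lambda$, these estimates give the stated bound on $\norm\mu$. \qed

\section{Proofs for Balanced Designs and Error Reduction}
\label{app:design}

\subsection{From identities to random masks}

Call a random mask \emph{$\theta$-biased} if its coordinates are independent Bernoulli$(\theta)$ variables.

\begin{lemma}
\label{lem:transfer}
Let $\mu$ be an $(A,\epsilon)$-thin order-$q$ identity, and suppose that $A|p-\theta|\le\min\{\theta,1-\theta\}$. Given a $\theta$-biased mask $X$, one can sample masks $X_x$, indexed by the support of $\mu$, such that $F(X)=\sum_x\mu(x)F(X_x)$ for every order-$q$ response $F$. Each $X_x$ is $\theta_x$-biased, where $\theta_x$ does not depend on $m$ and $|\theta_x-p|\le\epsilon$.
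\end{lemma}

\begin{proof}
Put $\gamma=(p-\theta)\omega$, and let $\gamma^+$ and $\gamma^-$ be the sums of the positive and negative parts of its entries. Both are at most $\min\{\theta,1-\theta\}$. Define a random function $f:\{0,1\}^J\to\{0,1\}$ as follows. For each $l\in J$, with probability $|\gamma_l|$ take $f(x)=x_l$ if $\gamma_l>0$, and $f(x)=1-x_l$ if $\gamma_l<0$. Take $f=1$ with probability $\theta-\gamma^-$ and $f=0$ with probability $1-\theta-\gamma^+$. These probabilities sum to one, and
\[
\EE f(x)=\theta+(p-\theta)\ip\omega x.
\]
In particular, $f(0)$ is Bernoulli$(\theta)$.

Independently for each coordinate $i$, draw $f_i$ from this law conditioned on $f_i(0)=X_i$. Unconditionally, the $f_i$ are independent copies of $f$. Put $X_x=(f_1(x),\ldots,f_m(x))$. The claim about its bias follows from thinness. The function $x\mapsto F(f_1(x),\ldots,f_m(x))$ has order $q$ and equals $F(X)$ at zero, so applying $\mu$ gives the identity.
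\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}

Put $\kappa=\log_2(1/\epsilon)$ and choose
\[
h=\bigl\lceil\sqrt{\log\kappa}\,\bigr\rceil,
\qquad
D=\bigl\lceil(\kappa+\sqrt\kappa)^{1/h}\bigr\rceil.
\]
Both $D$ and $\Lambda$ are $\exp(\Theta(\sqrt{\log\kappa}))$. Since $h/D\to0$, we have $\kappa+\sqrt\kappa\le D^h\le(1+o(1))\kappa$. For large $\kappa$ we also have $D\log_2T\le\sqrt\kappa$. Theorem~\ref{thm:thin} therefore gives an $(A,\epsilon)$-thin identity $\mu_2$ with $A=e^{C\Lambda}$ and
\[
\operatorname{size}(\mu_2)\le C(2q)^hD^h\Lambda^{2q}\le\kappa\,e^{C\sqrt{\log\kappa}},
\qquad
\log_2\norm{\mu_2}\le(q+o(1))\kappa.
\]
Let $\bar p=\frac12\min\{p,1-p\}$. Lemma~\ref{lem:transfer} applies to $\mu_2$ whenever $|\theta-p|\le\bar p/A$. Two preliminary identities bring the bias into this range.

For the first, take $R=\lceil qA/\bar p\rceil$ in Proposition~\ref{prop:lift} and form $\sum_{j=0}^q\ell^q_j(R)\lambda_{R-j}$. Its moment at $S$ is $\sum_j\ell_j^q(R)\psi_S(R-j)=\psi_S(0)$, so it is an order-$q$ identity. With $\omega=w/R$ it is $(A_1,q/R)$-thin, where $A_1\ge1$ depends only on $q$. By Lemma~\ref{lem:sparse}, we may replace it by an equally thin identity $\mu_1$ of size at most $C\Lambda^{2q}$ with $\log_2\norm{\mu_1}\le C\Lambda^{q+1}=o(\kappa)$. Lemma~\ref{lem:transfer} applies to $\mu_1$ whenever $|\theta-p|\le\bar p/A_1$, and it produces biases within $q/R\le\bar p/A$ of $p$.

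For the second, choose a constant $n\ge(q+1)A_1/\bar p$ and a point $z^*\in\{0,1\}^n$ of weight $\lfloor pn\rfloor$. M\"obius inversion with $z^*$ as the baseline expresses $F(0)$, for every order-$q$ response on this cube, as a fixed integer combination of values within Hamming distance $q$ of $z^*$. This is an identity $\mu_0$ of constant size and norm. Choose $l_1,\ldots,l_m$ independently and uniformly from $\{1,\ldots,n\}$. For $x$ in the support of $\mu_0$, the mask $X_x=(x_{l_1},\ldots,x_{l_m})$ has bias $|x|/n$, which is within $\bar p/A_1$ of $p$. Moreover, $F(0)=\sum_x\mu_0(x)F(X_x)$ for every order-$q$ response on $\{0,1\}^m$.

Expand each of these masks by Lemma~\ref{lem:transfer} with $\mu_1$, and expand each resulting mask with $\mu_2$. The final biases lie within $\epsilon$ of $p$. The number of masks is the product of the three sizes, and the sum of the absolute coefficients is the product of the three norms. \qed

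\subsection{Proof of Proposition~\ref{prop:reduce}}
\label{app:reduce}

\paragraph{Minimum distance.}
A nonzero order-$q$ response on $\Sigma^k$ is nonzero at no fewer than $s^{k-q}$ points. We prove this by induction on $k$, simultaneously for all $q\ge0$; the case $k=0$ is immediate. If the response does not depend on the last coordinate, apply the induction hypothesis to each slice. Otherwise, the difference of some two slices is a nonzero response of order $q-1$ on $\Sigma^{k-1}$. It has at least $s^{k-q}$ nonzero points, and above each of them the original response is nonzero somewhere.

\paragraph{One round.}
Suppose that a randomized procedure for $F$ fails on input $x$ with probability $\varphi(x)$. Call $\beta=\EE\varphi$ its error rate. Initially the procedure returns $Y(x)$, so $\beta\le\delta$. For a constant $k$, define a new procedure as follows.

On input $x$, choose independently for each $i$ a uniform index $l_i\in\{1,\ldots,k\}$ and a uniform permutation $\sigma_i$ of $\Sigma$ subject to $\sigma_i(0)=x_i$. Put $\Phi(y)=(\sigma_i(y_{l_i}))_{i\le m}$. Call the old procedure at $\Phi(y)$ for every $y\in\Sigma^k$, with fresh randomness each time. Find an order-$q$ response on $\Sigma^k$ that disagrees with fewer than $\frac12s^{k-q}$ answers, and return its value at $0$. If there is none, return zero.

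Let $W$ be the number of failed calls. If $W<\frac12s^{k-q}$, the distance bound shows that the response found is $F\circ\Phi$, so the output is $F(x)$.

For real responses with tolerance $\tau$, read ``disagrees'' as ``differs by more than $\tau$''. If $W<\frac12s^{k-q}$, the response found is within $2\tau$ of $F\circ\Phi$ outside a set of fewer than $s^{k-q}$ points. Restriction to the complement of such a set is injective on the finite-dimensional space of order-$q$ responses, and there are finitely many such sets. The output is therefore within $C_k\tau$ of $F(x)$. We use $C_k\tau$ as the tolerance of the new procedure.

\paragraph{Correlations.}
Let $\mathsf T_\rho$ be the $m$-fold tensor power of the operator $\rho I+(1-\rho)\EE$ on functions on $\Sigma$. It multiplies the orthogonal component $\varphi^{=j}$ of degree $j$ by $\rho^j$. For uniform $x$, the permutations $\sigma_i$ are uniform, and so is each $\Phi(y)$. If $y\ne y'$ differ in $\Delta$ positions, both calls fail with probability
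\begin{equation}
\ip\varphi{\mathsf T_\rho\varphi}=\sum_{j\ge0}\rho^j\norm{\varphi^{=j}}_2^2,
\qquad
\rho=\rho(y,y')=1-\frac{s\Delta}{(s-1)k}.
\label{eq:correlation}
\end{equation}
Indeed, independently in each coordinate, $\Phi(y)$ and $\Phi(y')$ form a uniform unequal pair with probability $\Delta/k$ and a uniform equal pair otherwise.

\paragraph{The first round.}
By \eqref{eq:correlation}, the covariance of two failure indicators is at most $|\rho(y,y')|$. This also holds for $y=y'$, where $\rho=1$. For independent uniform $y,y'$, the number $\rho(y,y')$ is an average of $k$ independent centered variables bounded by one. Hence $\operatorname{Var}(W/s^k)\le k^{-1/2}$. By Chebyshev's inequality, the new error rate is at most $k^{-1/2}(\frac12s^{-q}-\delta)^{-2}$. A large constant $k$ makes this smaller than any prescribed positive constant.

\paragraph{Later rounds.}
Now take $k=q+3$. A failure requires $W\ge4$. Among any four distinct points of $\Sigma^k$, some pair has $|\rho|\le\rho_0:=1-1/k$. For $s\ge3$ every distinct pair has this property, and for $s=2$ only antipodal pairs lack it.

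We use the general hypercontractive inequality \citep[Chapter~10]{odonnell2014}: for every $s$ and $0\le\rho<1$ there is $r\in(1,2)$ such that $\norm{\mathsf T_\rho f}_2\le\norm f_r$ for all $m$ and all $f:\Sigma^m\to\R$, with norms taken under the uniform law. Apply it with parameter $\sqrt{\rho_0}$, and write $2/r=1+2\gamma$ with $\gamma>0$. Since $0\le\varphi\le1$, for $|\rho|\le\rho_0$ the probability in \eqref{eq:correlation} is at most
\[
\norm{\mathsf T_{\sqrt{\rho_0}}\,\varphi}_2^2\le\norm\varphi_r^2\le\beta^{1+2\gamma}.
\]
A union bound over pairs shows that the new error rate is at most $s^{2k}\beta^{1+2\gamma}$. This is at most $\beta^{1+\gamma}$ once $\beta\le s^{-2k/\gamma}$, which the first round ensures.

After $O(1+\log\log(1/\delta'))$ rounds, the error rate is at most $\delta'$. Each round multiplies the number of runs and the tolerance by a constant, and no query depends on an answer. \qed

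\end{document}
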